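# Smoothed Analysis of the Greedy Bandit Algorithm When Candidates Arrive One at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who chooses among people may be unwilling to explore. Kannan, Morgenstern, Roth, Waggoner and Wu showed that linear contextual bandits need little or no exploration once every adversarial context is slightly perturbed. Their adversary adapts between rounds, but commits to all $k$ contexts of a round at once. We ask what happens if it may see some of the perturbed contexts before choosing the rest. Every context still receives a fresh Gaussian perturbation of scale $\sigma$.

When the arms share a parameter in $\mathbb R^d$, the greedy algorithm survives. If the contexts arrive in $\ell$ waves, its regret over $T$ rounds is $\tilde O(\min\{\ell,1/\sigma\}\sqrt{dT}/\sigma)$, and the dependence on $\ell$, $\sigma$ and $T$ is tight. When each arm has its own parameter, a short warm start still suffices for two arms. With three arms, one look by the adversary defeats it. We determine, up to logarithms, the greedy algorithm's regret as a function of the warm start. We also show that the minimax regret over all algorithms is of order $T^{1/3}$, and that attaining it takes about $T^{2/3}$ deliberately suboptimal decisions.

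## 1 Introduction

An employer fills a position, a lender funds one of several applications, a hospital picks a patient for a scarce treatment. Each observes the outcome only for the person selected. Bandit algorithms cope with this by sometimes passing over the candidate who looks best, which is hard to justify to that candidate. The *greedy* algorithm never does so, but it can fail to learn.

Kannan et al. (2018) argued that such failures are fragile. In their model an adversary proposes the candidates' features, and nature adds a little Gaussian noise to each. The greedy algorithm then has low regret, either with no initial data or after a short warm start.

Their adversary must propose the whole slate before any of it is perturbed. Slates are often assembled gradually, however. A search closes when a satisfactory candidate appears, or is extended because of who is currently ahead. Each candidate is as unpredictable as before, but later candidates depend on the realized features of earlier ones. Is it enough that each individual is perturbed, or must they all be perturbed at the same time?

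### 1.1 Our Results

We let the adversary release the $k$ contexts of a round in $\ell$ *waves*, seeing each perturbed wave before it chooses the next. The original model is $\ell=1$. Our bounds depend on $\ell$ through
$$m=\min\{\ell,\,1/\sigma\}.$$
Call an instance *regular* if all its parameter vectors have norm in $[1/4,1]$.

1. **Single parameter setting** (Section 3). With no warm start, Greedy has expected regret $\tilde O(m\sqrt{dT}/\sigma)$. On regular instances it also has expected regret $\tilde O(dm^3/\sigma^3)$. The first bound is tight for $d=2$ and every $\ell\ge2$ (Theorem 5.3). Thus the rate $\sqrt{dT}/\sigma^2$ of Kannan et al. holds against a fully sequential adversary, with only logarithmic dependence on $k$. Its factor $\sigma^{-2}$, known to be loose for one wave, is exact once $\ell\ge1/\sigma$.

2. **Multiple parameters, two arms** (Section 4). On regular instances, a warm start of $\tilde O(d/\sigma^4)$ samples gives Greedy expected regret $\tilde O(d^2/\sigma)$.

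3. **Multiple parameters, $k\ge3$ and $\ell\ge2$** (Sections 4 and 5). With a warm start of $n\ge\tilde\Omega(d/\sigma^2)$ samples per arm, Greedy's worst-case expected regret on regular instances is
$$\tilde\Theta\big(T\min\{\varepsilon,\ m\varepsilon^2/\sigma\}\big),\qquad \varepsilon=\sqrt{d/(\sigma^2n)}.$$
For fixed $d$ and $T\ge km^2/\sigma^2$, the minimax regret over all algorithms is
$$\tilde\Theta\big((k^2mT/\sigma)^{1/3}\big).$$

The table summarizes regular instances with $\ell\ge2$, when $k$, $d$ and $1/\sigma$ are polylogarithmic in $T$. It charges Greedy one unit per warm start sample and takes the best $n$ in the range above.

| Setting | Greedy | Best algorithm |
|---|---|---|
| Single parameter | $\mathrm{polylog}\,T$ | $\mathrm{polylog}\,T$ |
| Multiple parameters, $k=2$ | $\mathrm{polylog}\,T$ | $\mathrm{polylog}\,T$ |
| Multiple parameters, $k\ge3$ | $\tilde\Theta(T^{1/2})$ | $\tilde\Theta(T^{1/3})$ |

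Kannan et al. found a distinction between the two settings for Greedy. Against a sequential adversary the distinction applies to every algorithm.

Like their main theorems, ours concern small perturbations: $\ln T=O(1/\sigma^2)$ throughout, and $\ln T=O(1/\sigma)$ in the two lower bounds specific to Greedy. We make no claim about $T\to\infty$ with $\sigma$ fixed. We prove the dependence on $d$ tight only for the warm start formula.

### 1.2 Related Work

The closest work is Kannan et al. (2018), which combines the smoothed analysis of Spielman and Teng (2004) with the study of exploration-free learning by Bastani et al. (2021). In the same one-wave model, Sivakumar et al. (2020) analyze an episodic variant of Greedy. They obtain regret $\tilde O(\sqrt{dT}/\sigma)$ for a single parameter and reduce the warm start to $\tilde O(d/\sigma^4)$ per arm. Our Theorem 3.1 contains their single parameter rate as the case $\ell=1$.

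Some dependence between arms has been studied in the single parameter setting with independent rounds. Raghavan et al. (2023) allow perturbations to share additive Gaussian components, and show that batched Greedy nearly matches the Bayesian regret of any algorithm. Kim and Oh (2024) prove polylogarithmic regret under a bound on the gradient of the joint log-density. Neither model includes ours, in which the joint density of a slate can be discontinuous.

Raghavan et al. also prove a $\tilde O(T^{1/3})$ bound for LinUCB and remark that its optimality is unclear. Our Theorem 4.3 adapts their argument. We exhibit a smoothed model in which this rate is minimax, though we do not settle the question in theirs.

Requiring each input to be smooth given all earlier inputs is the convention of Haghtalab et al. (2024) for online problems. Our main tool is a count of records, also called left-to-right maxima. For a sequence fixed before it is perturbed, Damerow et al. (2012) bound their expected number by $\tilde O(1/\sigma)$. We need an adaptive version, and we use it to control the distribution of the winning context. Turning rare near-ties into fast rates is standard; see Goldenshluger and Zeevi (2013).

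## 2 Model and Preliminaries

There are $k\ge2$ arms and $T\ge2$ rounds. In round $t$ the learner sees contexts $x_1^t,\dots,x_k^t\in\mathbb R^d$, picks an arm $i^t$, and observes $\beta_{i^t}\cdot x^t_{i^t}$ plus noise. The noise is conditionally centered and $1$-subgaussian. It is standard Gaussian in the lower bounds. We assume $\|\beta_i\|\le1$ and set
$$\rho_t=\max_i\beta_i\cdot x_i^t-\beta_{i^t}\cdot x_{i^t}^t,\qquad \mathrm{Regret}(T)=\sum_{t=1}^T\rho_t .$$
Greedy picks $i^t=\arg\max_i\hat\beta_i^t\cdot x_i^t$, where $\hat\beta_i^t$ is the minimum-norm least squares estimate. Ties go to the lowest index.

**Single Parameter Setting.** All $\beta_i$ equal one vector $\beta$. Greedy runs one regression and starts with no data.

**Multiple Parameter Setting.** The $\beta_i$ are unrelated, and Greedy runs one regression per arm. It starts with a *warm start* of $n\le T$ observations per arm, which do not count toward regret. Their contexts are chosen one at a time by the adversary and perturbed like all others.

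### 2.1 Perturbed Adversaries with Waves

**Definition 1.** Let $1\le\ell\le k$. An *$\ell$-wave $\sigma$-perturbed adversary* produces each round in at most $\ell$ steps of the following form.

1. Knowing the history and the contexts already revealed in this round, it picks a set of unrevealed arms and a mean $\mu_i^t$ in the unit ball for each.
2. For each of these arms, $x_i^t=\mu_i^t+e_i^t$ is revealed, where the $e_i^t\sim\mathcal N(0,\sigma^2I)$ are fresh and independent.

The learner acts after all $k$ contexts have been revealed.

Throughout, let
$$r=4\sqrt{\ln(kT/\sigma)},\qquad \delta=e^{-r^2/2}=\Big(\frac{\sigma}{kT}\Big)^8 .$$
The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $r$, and $c,C$ denote positive absolute constants. We always assume
$$\sigma(\sqrt d+r)\le c_0, \tag{1}$$
where the absolute constant $c_0$ is chosen last and is sufficiently small. In particular $r$ exceeds any given constant, and we use $r\ge10$ freely. Up to constants, (1) includes the low perturbation regime of Kannan et al.

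An event is *negligible* if its probability is $O(kT\delta)$. By Gaussian concentration, outside a negligible event all perturbations have norm at most $\sigma(\sqrt d+r)$, so all contexts have norm at most $2$. Greedy then satisfies
$$\rho_t\le4\max_i\|\hat\beta_i^t-\beta_i\|. \tag{2}$$
Both $\mathrm{Regret}(T)$ and $\sum_{t,i}\|x_i^t\|^2$ have $L^2$ norm $O(kT)$. By Cauchy–Schwarz, a negligible event contributes only $O(\sigma^4)$ to their expectations.

### 2.2 Proof Approach and Key Conditions

The analysis of Kannan et al. conditions on all contexts but one, and uses the fact that the remaining perturbation is still Gaussian. With two waves this is false. We work instead with two properties of the round as a whole.

**Condition 1 (Spread).** Contexts $y_1,y_2,\dots$ are *$a$-spread* if $\mathbb P(|w\cdot y_j|\ge a\mid\text{past})\ge1/2$ for every $j$ and every unit vector $w$.

**Condition 2 (Rare ties).** An instance has *$\kappa$-rare ties* if, in every round and for every $\epsilon>0$, the two largest values $\beta_i\cdot x_i^t$ are within $\epsilon$ of each other with probability at most $\kappa\epsilon$.

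Spread makes least squares accurate. For a regression with true parameter $\beta$ and contexts $y_1,y_2,\dots$, let $V_j=\sum_{s\le j}y_sy_s^\top$, and let $\hat\beta_{(j)}$ be the estimate after $j$ observations. Write $\|v\|_V^2=v^\top Vv$. The following lemma is proved in Appendix A.

**Lemma 2.1.** There is an absolute constant $C_1\ge1$ for which the following holds. Put $\gamma=C_1r\sqrt d$ and $j_0=\lceil C_1dr^2\rceil$. Outside a negligible event, each of Greedy's regressions satisfies:

(a) $\|\hat\beta_{(j)}-\beta\|_{V_j}\le\gamma$ whenever $\lambda_{\min}(V_j)\ge\delta$.

(b) If its first $J$ contexts are $a$-spread, for a fixed $J$ and $a\in[4\sigma^4,1]$, then $\lambda_{\min}(V_j)\ge ja^2/16\ge\delta$ for all $j_0\le j\le J$.

Rare ties make small errors cheap.

**Lemma 2.2.** With $\kappa$-rare ties, every learner satisfies $\mathbb E[\rho_t\mathbf 1\{\rho_t\le\epsilon\}]\le\min\{\epsilon,\kappa\epsilon^2\}$.

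*Proof.* If $0<\rho_t\le\epsilon$, the two best arms are within $\epsilon$ of each other. ∎

We will show that both conditions hold for any number of waves. What can fail is the further property, used by Kannan et al., that an arm which is often optimal is also often pulled. With one parameter this does not matter, since every pull informs every arm. With two arms a version of it survives. With three, the last arm can be used to outbid the first whenever the first would have been pulled.

## 3 Single Parameter Setting

To keep Greedy ignorant of a direction $w$, the adversary would like the selected context to be nearly orthogonal to $w$. It can try repeatedly and stop when the current leader has this property. With $k$ attempts it might hope to reach $|w\cdot x|\approx\sigma/k$.

However, it cannot withdraw a failed attempt. It must produce a context with a higher score, and scores have limited range. So the number of useful attempts is the number of times the lead changes.

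### 3.1 Counting records

We allow a different score vector for each arm, for use in Section 4. Fix a round and condition on its history. Fix vectors $u_1,\dots,u_k$ with norms in $[1/4,1]$, and call $u_i\cdot x_i$ the *score* of arm $i$.

List the arms wave by wave, in uniformly random order within each wave. These orders exist only in the analysis, and the adversary does not see them. Relabel the arms by position in the list. Let $M_j$ be the largest of the first $j$ scores, with $M_0=-\infty$. Position $j$ is a *record* if $M_j>M_{j-1}$.

Let $\mathcal G_j$ contain the contexts before position $j$, together with the adversary's choices and the orders up to and including the wave of $j$. Given $\mathcal G_j$, the perturbation $e_j$ is $\mathcal N(0,\sigma^2I)$. Hence $j$ is a record with conditional probability $Q(z_j)$, where $Q$ is the standard Gaussian upper tail and
$$z_j=\frac{M_{j-1}-u_j\cdot\mu_j}{\sigma\|u_j\|}.$$

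**Lemma 3.1.** The expected number of records satisfies
$$\sum_j\mathbb E\,Q(z_j)\ \le\ \nu:=\min\{\ell(1+\ln k),\ 50r/\sigma\}=\tilde O(m).$$

*Proof.* A record is also a record within its own wave. Condition on everything except the orders. The $p$-th arm of a wave beats its predecessors in that wave with probability $1/p$. So each wave contributes at most $1+\ln k$ in expectation.

For the second bound, let $j\ge2$ and $g\sim\mathcal N(0,1)$. If $z_j>r$, then $Q(z_j)\le\delta$. Otherwise Fact A.1(b) gives
$$\mathbb E[M_j-M_{j-1}\mid\mathcal G_j]=\sigma\|u_j\|\,\mathbb E(g-z_j)^+\ge\frac{\sigma}{4r}\,Q\Big(z_j+\frac1r\Big)\ge\frac{\sigma}{16r}\,Q(z_j).$$
The increments telescope, so
$$\sum_j\mathbb E\,Q(z_j)\le1+k\delta+\frac{16r}{\sigma}\,\mathbb E[M_k-M_1].$$
We have $\mathbb EM_1\ge-1$. The subgaussian maximal inequality, which needs no independence, gives $\mathbb EM_k\le1+\sigma\sqrt{2\ln k}\le2$. The sum is therefore at most $2+48r/\sigma\le50r/\sigma$. ∎

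**Lemma 3.2.** Suppose all $u_i$ equal one unit vector $u$, and let $y$ be the context with the highest score. For every unit vector $w$ and every $a>0$,
$$\mathbb P(|w\cdot y|\le a)\le 4r\nu a/\sigma+k\delta .$$

*Proof.* The winner is a record, so it suffices to bound $\sum_j\mathbb P(j\text{ is a record},\,|w\cdot x_j|\le a)$. Positions with $z_j>r$ contribute at most $k\delta$ in total.

Condition on $\mathcal G_j$ with $z_j\le r$, and on $j$ being a record, that is, on $u\cdot e_j>\sigma z_j$. Write $w=\alpha u+v$ with $v\perp u$. The variables $u\cdot e_j$ and $v\cdot e_j$ remain independent.

- If $\|v\|\ge1/\sqrt2$, then $v\cdot e_j$ is Gaussian with density at most $1/\sigma$.
- Otherwise $|\alpha|\ge1/\sqrt2$. By Fact A.1(a), $\alpha u\cdot e_j$ has density at most $\sqrt2(r+1)/\sigma\le2r/\sigma$.

In both cases $w\cdot x_j$ has density at most $2r/\sigma$. So position $j$ contributes at most $(4ra/\sigma)\,\mathbb EQ(z_j)$. Now apply Lemma 3.1. ∎

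**Lemma 3.3.** In either setting, every regular instance has $\kappa$-rare ties with $\kappa=80r\nu/\sigma=\tilde O(m/\sigma)$.

*Proof.* Take $u_i=\beta_i$ and $h=4\epsilon/\sigma$. If $h>1/r$, then $\kappa\epsilon>1$ and there is nothing to prove.

Otherwise, suppose the two best scores are within $\epsilon$, and let $j$ be the later of their positions. The other score equals $M_{j-1}$, so $|u_j\cdot x_j-M_{j-1}|\le\epsilon$. For a fixed $j$, Fact A.1(c,d) bounds the probability of this inequality given $\mathcal G_j$ by $10rh(Q(z_j)+\delta)$. Summing over $j$ gives $10rh(\nu+k\delta)\le\kappa\epsilon$. ∎

### 3.2 Regret of Greedy

**Theorem 3.1.** In the single parameter setting, against any $\ell$-wave adversary, Greedy satisfies
$$\mathbb E\,\mathrm{Regret}(T)=\tilde O\big(m\sqrt{dT}/\sigma\big).$$
On regular instances it also satisfies $\mathbb E\,\mathrm{Regret}(T)=\tilde O(dm^3/\sigma^3)$.

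*Proof.* Let $a=\sigma/(16r\nu)$. Then $a\ge\sigma^2/(800r^2)\ge4\sigma^4$ by (1). The selected contexts are $a$-spread. When $\hat\beta^t\ne0$, this is Lemma 3.2 with $u=\hat\beta^t/\|\hat\beta^t\|$. When $\hat\beta^t=0$, Greedy picks arm 1, and $w\cdot x_1^t$ has density at most $1/\sigma$.

By Lemma 2.1 and (2), outside a negligible event every $t>j_0$ has
$$\rho_t\le\epsilon_t:=\frac{16\gamma}{a\sqrt{t-1}}=\tilde O\Big(\frac m\sigma\sqrt{\frac dt}\Big).$$
The earlier rounds cost at most $4\min\{j_0,T\}\le4\sqrt{j_0T}$. Summing $\epsilon_t$ proves the first bound. On regular instances, Lemmas 2.2 and 3.3 bound the expected regret by $4j_0+\sum_t\kappa\epsilon_t^2+O(1)$, which proves the second. ∎

## 4 Multiple Parameter Setting

All instances in this section are regular.

### 4.1 What the warm start guarantees

Warm start contexts are $(\sigma/2)$-spread, because each is conditionally Gaussian. Later observations only enlarge a design matrix. So if $n\ge j_0$, Lemma 2.1 shows that outside a negligible event, for all $i$ and $t$,
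$$\lambda_{\min}(V_i^t)\ge\frac{n\sigma^2}{64},\qquad\|\hat\beta_i^t-\beta_i\|_{V_i^t}\le\gamma,\qquad\|\hat\beta_i^t-\beta_i\|\le8C_1r\varepsilon. \tag{3}$$
Here $V_i^t$ is arm $i$'s design matrix before round $t$, and $\varepsilon=\sqrt{d/(\sigma^2n)}$.

**Theorem 4.1.** If $n\ge j_0$, then against any $\ell$-wave adversary Greedy satisfies
$$\mathbb E\,\mathrm{Regret}(T)=\tilde O\big(T\min\{\varepsilon,\,m\varepsilon^2/\sigma\}\big).$$

*Proof.* By (2) and (3), $\rho_t\le32C_1r\varepsilon$ outside a negligible event. Apply Lemmas 2.2 and 3.3. ∎

This bound gives Greedy no credit for anything it learns after the warm start. Section 5 shows that it is nevertheless tight when $k\ge3$ and $\ell\ge2$.

### 4.2 Two arms

With two arms, the last perturbation of a round decides both whether Greedy errs and which arm it pulls. This lets us charge mistakes to prediction errors on the contexts that Greedy selects.

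**Theorem 4.2.** Let $k=2$ and $n\ge Cdr^4/\sigma^4$, for a large enough $C$. Against any adversary with one or two waves, Greedy satisfies $\mathbb E\,\mathrm{Regret}(T)=\tilde O(d^2/\sigma)$.

*Proof.* Let $\zeta=\sigma/(60r)$. Let $\mathcal H_t$ be the event that both errors $\Delta_i=\hat\beta_i^t-\beta_i$ have norm at most $\zeta$. By (3), all the $\mathcal H_t$ hold outside a negligible event.

Fix a history in $\mathcal H_t$. Name the arms so that arm 2 is revealed no earlier than arm 1, and condition on $x_1$ and $\mu_2$. Put
$$D_i=\Delta_i\cdot x_i,\qquad G=\hat\beta_2\cdot x_2-\hat\beta_1\cdot x_1 .$$
If $\rho_t>0$, then $\rho_t+|G|=|D_2-D_1|$. So when both contexts have norm at most 2,
$$\rho_t\le Z_1+Z_2,\qquad Z_i=2|D_i|\,\mathbf 1\{|G|\le2|D_i|,\ |D_i|\le2\zeta\}.$$

Fix $i$. The variable $G$ is Gaussian with standard deviation $s=\sigma\|\hat\beta_2\|\ge\sigma/5$. Write $\pm G=s(g-z)$, where $g$ is standard Gaussian and the sign is chosen so that arm $i$ is pulled when $g>z$.

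Since $(D_i,G)$ is jointly Gaussian, we can write $D_i=A+\omega G$ with $A$ independent of $G$. For $i=1$ we have $\omega=0$. For $i=2$ we have $|\omega|\le\|\Delta_2\|/\|\hat\beta_2\|\le1/4$.

If $Z_i>0$, then $|A-D_i|\le|D_i|/2$. It follows that $|D_i|\le2|A|$, $|G|\le4|A|$ and $|A|\le3\zeta$. In particular
$$|g-z|\le20|A|/\sigma\le1/r .$$
Condition on $A$ and apply Fact A.1(c,d). If $|z|>r$, then $\mathbb EZ_i\le\delta$. If $|z|\le r$, then
$$\mathbb EZ_i\le\frac{800r}{\sigma}\,\mathbb E[A^2]\,Q(z).$$

In the latter case, let $Y$ have the law of $g-z$ given $g>z$. Minimizing a quadratic in $\lambda$ and using Fact A.1(e), we get for every real $\lambda$
$$\mathbb E_Y(A+\lambda Y)^2\ge A^2\,\frac{\operatorname{Var}Y}{\mathbb EY^2}\ge\frac{A^2}{12(r+1)^4}.$$
Hence $\mathbb E[A^2]\,Q(z)\le12(r+1)^4\,\mathbb E[D_i^2\mathbf 1\{i^t=i\}]$. Summing over arms and rounds,
$$\mathbb E\,\mathrm{Regret}(T)\le O(1)+\frac{Cr^5}{\sigma}\,\mathbb E\sum_t\mathbf 1_{\mathcal H_t}\big((\hat\beta_{i^t}^t-\beta_{i^t})\cdot x_{i^t}^t\big)^2 .$$

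Outside a negligible event, (3) bounds the $t$-th term by $\gamma^2\|x_{i^t}^t\|^2_{(V_{i^t}^t)^{-1}}$. Each of these squared norms is at most 1, since $n\sigma^2/64\ge4$. By Fact A.2(c) they sum to $\tilde O(d)$. The negligible event contributes $O(1)$ to the expectation, because each term is at most $\zeta^2\|x_{i^t}^t\|^2$. Since $\gamma^2=\tilde O(d)$, the theorem follows. ∎

A learner with no initial data can collect this warm start by alternating between the arms, at cost $\tilde O(d/\sigma^4)$.

### 4.3 An algorithm that explores

Let $\tilde\beta_i^t$ be the ridge estimate with penalty 1. LinUCB pulls the arm maximizing $\tilde\beta_i^t\cdot x_i^t+\gamma\|x_i^t\|_{(I+V_i^t)^{-1}}$. Following Raghavan et al. (2023), we treat its large and small mistakes separately.

**Theorem 4.3.** Against any $\ell$-wave adversary, LinUCB with no warm start satisfies
$$\mathbb E\,\mathrm{Regret}(T)=\tilde O\big((kd^2)^{2/3}(mT/\sigma)^{1/3}\big).$$

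*Proof.* Take $C_1$ large enough. By Fact A.2(b), all confidence bounds are valid outside a negligible event. Optimism then gives $\rho_t\le2\gamma\|x_{i^t}^t\|_{(I+V_{i^t}^t)^{-1}}$. Applying Fact A.2(c) to each arm yields $\sum_t\rho_t^2\le B$, with $B=\tilde O(kd^2)$.

Rounds with $\rho_t>\epsilon$ therefore cost at most $B/\epsilon$ in total. By Lemmas 2.2 and 3.3, the other rounds cost at most $T\kappa\epsilon^2$ in expectation. Take $\epsilon=(B/(\kappa T))^{1/3}$. ∎

## 5 Lower Bounds

The basic attack uses three arms and one look. Reveal two evenly matched arms. If arm 1 leads by the learner's estimates, make arm 3 excellent. Otherwise make it poor. Greedy then never pulls arm 1, so its estimate of that arm never improves. If the estimate is too low by $\varepsilon\le\sigma$, then arm 1 is best, and is passed over, in about an $\varepsilon/\sigma$ fraction of the rounds. More waves let the adversary repeat the attempt within a round.

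We write $f_1,f_2$ for the first two standard basis vectors.

### 5.1 The ladder

Let $k\ge3$, $\ell\ge2$ and $K=\lfloor(k-1)/2\rfloor$. Designate $K$ arms as *victims*, $K$ others as *rivals*, and one more as the *closer*. Set $\beta^0=\frac34f_1$ and
$$q=\min\Big\{\ell-1,\ \Big\lceil\frac K2\Big\rceil,\ \Big\lfloor\frac1{20\sigma r}\Big\rfloor\Big\},\qquad h_j=\frac14+3\sigma rj .$$
Then $m/(40r)\le q\le m$ and $h_q\le0.4$.

The *ladder* generates one round. Its inputs are score vectors $u_i$ within distance $1/20$ of $\beta^0$, a list of $q'\le q$ victims, and a width $w\in(0,\sigma]$.

1. For $j=1,\dots,q'$, reveal the $j$-th listed victim and the $j$-th rival, with means that both have score $h_j$. The rival's mean is a multiple of $f_1$. *Stop* if the rival's realized score exceeds the victim's by an amount in $[w,2w]$.
2. Reveal all remaining arms with mean $0$. The one exception is that the closer gets mean $f_1$ if the ladder did not stop.

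This uses at most $\ell$ waves. Call the round *typical* if $|u_i\cdot e_i|\le\sigma r$ for all $i$. Outside a negligible event, all rounds generated by the ladder are typical.

**Lemma 5.1.** The ladder stops with probability at least $c\min\{1,q'w/\sigma\}$. In a typical round, the highest score exceeds every victim's score by at least $w$. If a typical round stops at step $j$, the highest score belongs to the $j$-th rival.

*Proof.* Given the past, the score difference at each step is a centered Gaussian with standard deviation in $[\sigma/2,2\sigma]$. It lies in $[w,2w]$ with probability at least $cw/\sigma$. This proves the first claim.

Suppose a typical round stops at step $j$. The rival scores at least $h_j-\sigma r$, and beats its own victim by at least $w$. Every other arm scores at most $h_j-2\sigma r$, and $\sigma r\ge w$.

If a typical round does not stop, the closer scores at least $0.7-\sigma r$, and every other arm scores at most $0.4+\sigma r$. ∎

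### 5.2 Greedy with multiple parameters

**Theorem 5.1.** Let $k\ge3$, $\ell\ge2$ and $\sigma r^2\le c_0$. Let $Cdr^2/\sigma^2\le n\le T$, for a large enough $C$. There is a regular instance with an $\ell$-wave adversary on which Greedy satisfies
$$\mathbb E\,\mathrm{Regret}(T)=\tilde\Omega\big(T\min\{\varepsilon,\,m\varepsilon^2/\sigma\}\big),\qquad\varepsilon=\sqrt{d/(\sigma^2n)} .$$

*Proof.* Let $\beta_i=\beta^0$ for all $i$. In the warm start, victims have mean $0$ and all other arms have mean $f_1$. By (3) and the lower bound on $n$, all estimates stay within $1/20$ of $\beta^0$ outside a negligible event.

*Many victims are underestimated.* For a victim, let $\xi=\beta^0-\hat\beta$ be its error after the warm start. Call the victim *usable* if $\|\xi\|\ge\varepsilon/6$ and $\xi\cdot f_1\ge0$.

Given the warm start design matrix $V$, we have $\xi\sim\mathcal N(0,V^{-1})$. An $n\times d$ standard Gaussian matrix with $d\le n$ has operator norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$. On that event, $\|\xi\|^2$ stochastically dominates $\chi^2_d/(9\sigma^2n)$. The Paley–Zygmund inequality gives $\mathbb P(\chi_d^2\ge d/4)\ge3/16$. Since $\xi$ is symmetric, the victim is usable with probability at least $1/12$.

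Let $q'$ be the number of usable victims among the first $q$. Then $\mathbb Eq'\ge q/12$.

*The adversary.* It runs the ladder on these $q'$ victims, with $u_i=\hat\beta_i^t$ and $w=\min\{\sigma,\varepsilon/400\}$. It continues as long as no victim has been pulled and all estimates are within $1/20$ of $\beta^0$. After that it uses zero means.

The victim at step $j$ gets mean
$$\mu=\alpha f_1+\frac{\xi}{8\|\xi\|},$$
with $\alpha$ chosen to make its score $h_j$. The second summand has score in $[-0.1,0.1]$, so $0\le\alpha\le0.5/0.7$. Hence $\|\mu\|\le1$ and $\xi\cdot\mu\ge\|\xi\|/8$.

By Lemma 5.1 and induction, outside a negligible event Greedy never pulls a victim, and the ladder runs in every round.

*Rivals are estimated accurately.* Let $\Delta$ be a rival's current error, and let $\bar x$ be the average of its warm start contexts. Outside a negligible event, $\|\bar x-f_1\|\le\sigma$, and by (3),
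$$|\Delta\cdot\bar x|\le\|\Delta\|_{V_i^t}/\sqrt n\le C_1r\sigma\varepsilon,\qquad\|\Delta\|\le8C_1r\varepsilon .$$
Also $|\Delta\cdot e|\le\sigma r\|\Delta\|$ for its current perturbation $e$, again outside a negligible event. Its mean is a multiple of $f_1$ of norm at most 1. So its score differs from its true value by at most $17C_1\sigma r^2\varepsilon\le\varepsilon/200$.

*A stop causes regret.* When the ladder stops, Greedy pulls the rival of that step. Outside a negligible event, the true value of that step's victim exceeds its score by
$$\xi\cdot x\ge\|\xi\|(1/8-\sigma r)\ge\varepsilon/54 .$$
Therefore $\rho_t\ge\varepsilon/54-2w-\varepsilon/200\ge\varepsilon/200$.

Finally, $\min\{1,q'w/\sigma\}\ge(q'/q)\min\{1,qw/\sigma\}$. Lemma 5.1 thus gives
$$\mathbb E\rho_t\ge\frac{\varepsilon}{200}\Big(c\min\{1,qw/\sigma\}-O(kT\delta)\Big).$$
Since $n\le T$, we have $w/\sigma\ge1/\sqrt T$, so the last term can be absorbed. Sum over $t$. ∎

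### 5.3 All algorithms

The adversary above knows the parameters. The next one uses only what the learner has seen.

Given a prior, define the learner's *sacrifice* $S_t$ in round $t$. It is the largest posterior expected reward on offer, minus the posterior expected reward of the chosen arm. A myopic Bayesian has $S_t=0$ in every round.

**Theorem 5.2.** Let $k\ge3$, $\ell\ge2$ and $1/T\le\tau\le\sigma/m$. There are a Gaussian prior and an $\ell$-wave adversary such that every learner with no initial data satisfies at least one of the following.

(i) Its Bayesian regret is at least $c\,mT\tau^2/(\sigma r)$.

(ii) The expected number of rounds with $S_t\ge\tau$ is at least $ck/\tau^2$, and its Bayesian regret is at least $ck/\tau$.

Under this prior, the instance is regular outside a negligible event.

*Proof.* Each victim has parameter $\theta_if_1$, with independent $\theta_i\sim\mathcal N(3/4,\tau^2)$. Every other arm has the known parameter $\beta^0$.

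The adversary will depend only on data that the learner also observes. So the posterior of $\theta_i$ is Gaussian with precision $\tau^{-2}+\sum(f_1\cdot x)^2$, where the sum is over past pulls of arm $i$. The current round's contexts do not change it. Let $u_i$ be the posterior mean of $\beta_i$.

Call a victim *fresh* if its posterior variance is at least $\tau^2/2$. Call a round *active* if at least $\lceil K/2\rceil$ victims are fresh and all $u_i$ are within $1/20$ of $\beta^0$. In an active round, the adversary runs the ladder on $q$ fresh victims, with $w=\tau$ and all means multiples of $f_1$. In other rounds it uses zero means.

By Jensen's inequality, each posterior mean of $\theta_i$ is $\tau$-subgaussian about $3/4$. Also $\tau r\le1/20$. So outside a negligible event, all the $\beta_i$ and all the $u_i$ lie within $1/20$ of $\beta^0$ throughout. This proves the last assertion.

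Let $\mathcal F_t$ be the learner's information when it acts in round $t$, including its choice. Then
$$\mathbb E[\rho_t\mid\mathcal F_t]=U_t+S_t,\qquad U_t=\mathbb E\big[\max_i\beta_i\cdot x_i^t\mid\mathcal F_t\big]-\max_iu_i\cdot x_i^t\ \ge0 .$$

*Case 1: with probability at least $1/2$, all rounds are active.* Consider an active, typical round in which the ladder stops. The last rival has the highest score, and its value is known. Its victim has $f_1\cdot x\ge1/4$.

Under the posterior, the victim's value minus the rival's is therefore Gaussian, with mean at least $-2\tau$ and standard deviation at least $\tau/6$. Hence
$$U_t\ge\tau\,\mathbb E(g/6-2)^+=c\tau,\qquad g\sim\mathcal N(0,1).$$
By Lemma 5.1 and $q\tau\le\sigma$, each round is of this kind with probability at least $cq\tau/\sigma-O(kT\delta)$. The last term can be absorbed because $\tau\ge1/T$. This gives (i).

*Case 2: with probability more than $1/2$, some round is inactive.* Outside a negligible event, at least $K/2$ victims have ceased to be fresh by the first inactive round. Each has been pulled at least $1/(4\tau^2)$ times, since contexts have norm at most 2.

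All these pulls occurred in active, typical rounds. By Lemma 5.1, each had $S_t\ge\tau$. Since $K\ge k/4$, this gives (ii). ∎

**Corollary 5.1.** Let $k\ge3$, $\ell\ge2$ and $T\ge km^2/\sigma^2$. For fixed $d$, the minimax expected regret over regular instances and $\ell$-wave adversaries is $\tilde\Theta\big((k^2mT/\sigma)^{1/3}\big)$.

*Proof.* Theorem 4.3 is the upper bound. For the lower bound take $\tau=(k\sigma/(mT))^{1/3}$, which lies in $[1/T,\sigma/m]$. Both alternatives of Theorem 5.2 give Bayesian regret at least $ck/(r\tau)$. Irregular instances contribute $O(\sigma^4)$ by Cauchy–Schwarz, so some regular instance attains the bound. ∎

*Remark 1.* Suppose a learner guarantees expected regret $R\ge1$ on all regular instances. Take $\tau^2=Cr\sigma R/(mT)$, provided this $\tau$ is in the allowed range. For large $C$, alternative (i) is impossible. So under the corresponding prior, the learner knowingly passes over the best-looking candidate $\tilde\Omega(kmT/(\sigma R))$ times in expectation. At the minimax rate this is of order $T^{2/3}$.

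### 5.4 Greedy with a single parameter

Finally, we show that the repeated attempts described in Section 3 do cost a factor of $m$.

**Theorem 5.3.** Let $d=2$, $\ell\ge2$, $\sigma r^2\le c_0$ and $T\ge m^2/\sigma^2$. There is a single parameter instance with an $\ell$-wave adversary on which Greedy satisfies $\mathbb E\,\mathrm{Regret}(T)=\tilde\Omega(m\sqrt T/\sigma)$.

*Proof.* In this proof, subscripts on $u$, $D$ and $\beta$ denote coordinates. Redefine $q=\min\{\ell-1,\lfloor1/(20\sigma r)\rfloor\}$, and set
$$a=\frac{\sigma r^2}q,\qquad n_0=\lceil a^2T\rceil,\qquad\tau=\frac1{10\sqrt{n_0}},\qquad b=\frac{40\gamma}{\sqrt{n_0}} .$$
The assumptions give $r^4\le n_0\le2a^2T\le T/4$ and $\tau\le b/20$. They also give $b\le1/2$ and $b\sigma r\le\tau/40$. We use one adversary for both parameters $\beta^\pm=(b,\pm\tau)$.

*Initial phase.* All means equal $f_1$ for $n_0$ rounds, and then $f_2$ for $n_0$ rounds. Outside a negligible event, all perturbations have norm at most $1.2\sigma r$. The design matrix is then at least $(n_0/4)I$ after this phase. By Lemma 2.1(a), $\|\hat\beta^t-\beta\|\le b/20$ in all later rounds. So $u=\hat\beta^t/b$ stays within $1/10$ of $f_1$.

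*Later rounds.* The adversary reveals one arm at a time, with means $5\sigma rj\,f_1$ for $j=1,\dots,q$. It stops at the first context $y$ with $|f_2\cdot y|\le a$. Since $2Q(z)\le e^{-z/2}$ for $z\ge0$, it fails to stop with probability at most $e^{-qa/(2\sigma)}=\delta$.

In the last wave it reveals a *challenger* with mean $\mu=(\alpha,s/2)$. Here $s=1$ if $u_2\le0$, and $s=-1$ otherwise. The value $\alpha$ solves $u\cdot\mu=u\cdot y-2\sigma r$, so $|\alpha|\le1/2$ outside a negligible event. The remaining arms get mean $0$. If any step is infeasible, the adversary uses zero means.

Outside a negligible event, perturbations move scores by at most $1.32\sigma r$. The mean scores of consecutive steps, starting from $0$, rise by at least $4.5\sigma r$. So $y$ beats the earlier arms, the arms with mean $0$, and the challenger. Greedy selects $y$.

*Regret in a round.* Let $D$ be the challenger's context minus $y$. Then $|u\cdot D|\le3.4\sigma r$ and $sD_2\ge0.4$. Moreover
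$$\beta\cdot D=\frac b{u_1}\,u\cdot D+\Big(\beta_2-\frac{bu_2}{u_1}\Big)D_2 .$$
By the choice of $s$, we have $-u_2D_2\ge0$. So whenever $s$ equals the sign of $\beta_2$,
$$\rho_t\ge\beta\cdot D\ge0.4\tau-4b\sigma r\ge0.3\tau .$$

*The sign is not learned.* Let $P_\pm$ be the laws of the whole interaction under $\beta^\pm$. By the chain rule,
$$\mathrm{KL}(P_+\|P_-)=2\tau^2\,\mathbb E_+\sum_t(f_2\cdot x_{i^t}^t)^2\le2\tau^2(8n_0+a^2T+1)\le\tfrac15 .$$
By Pinsker's inequality, $P_+(s=1)+P_-(s=-1)\ge2/3$ in each round after the initial phase. There are at least $T/2$ such rounds. So under one of the two parameters, the expected regret is at least
$$c\tau T\ge c'q\sqrt T/(\sigma r^2)=\tilde\Omega(m\sqrt T/\sigma).$$
∎

## Appendix A: Probability Tools and Inequalities

**Fact A.1.** Let $g\sim\mathcal N(0,1)$ and $0\le h\le1/r$.

(a) If $z\le r$, the density of $g$ given $g>z$ is at most $r+1$.

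(b) If $z\le r$, then $Q(z+1/r)\ge Q(z)/4$.

(c) If $z\le r$, then $\mathbb P(|g-z|\le h)\le10rh\,Q(z)$.

(d) If $|z|>r$, then $\mathbb P(|g-z|\le h)\le3h\delta$.

(e) If $|z|\le r$ and $Y$ has the law of $g-z$ given $g>z$, then $\operatorname{Var}Y\ge1/(12(r+1)^2)$ and $\mathbb EY^2\le(r+1)^2$.

*Proof.* Let $\phi$ be the standard Gaussian density and let $H=\phi/Q$. Birnbaum (1942) gives $H(z)\le(z+\sqrt{z^2+4})/2\le z+1$ for $z\ge0$. For $z<0$ we have $H(z)\le\phi(0)/Q(z)\le1$. This proves (a).

On $(-\infty,r+1/r]$ we have $-(\ln Q)'=H\le r+2$. Since $e^{-(r+2)/r}\ge1/4$, part (b) follows.

For (c), if $|y-z|\le h$, then
$$\phi(y)\le(r+2)Q(z-1/r)\le4(r+2)Q(z)\le5rQ(z).$$
For (d), the density on the interval is at most $\phi(r-1/r)\le1.1\delta$.

For (e), a density bounded by $M$ has variance at least $1/(12M^2)$. Also $\mathbb EY^2=1+z^2-zH(z)\le1+z^2+|z|$. ∎

**Fact A.2** (Abbasi-Yadkori et al., 2011, Theorems 1 and 2 and Lemma 11). Let $y_s$ be predictable vectors, and let $\eta_s$ be conditionally centered and $1$-subgaussian. Let $V_j=\sum_{s\le j}y_sy_s^\top$.

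(a) For fixed $\lambda>0$, with probability at least $1-\delta$, for all $j$,
$$\Big\|\sum_{s\le j}\eta_sy_s\Big\|^2_{(\lambda I+V_j)^{-1}}\le\ln\det(I+V_j/\lambda)+2\ln(1/\delta).$$

(b) If $\|\beta\|\le1$, then with probability at least $1-\delta$ the ridge estimates with penalty 1 satisfy, for all $j$,
$$\|\tilde\beta_{(j)}-\beta\|_{I+V_j}\le1+\sqrt{\ln\det(I+V_j)+2\ln(1/\delta)} .$$

(c) For every positive definite $W$,
$$\sum_{s\le j}\min\big\{1,\|y_s\|^2_{(W+V_{s-1})^{-1}}\big\}\le2\ln\frac{\det(W+V_j)}{\det W}.$$

*Proof of Lemma 2.1.* We discard the negligible event that some context has norm above 2. Each regression receives at most $2T$ observations.

(a) If $\lambda_{\min}(V_j)\ge\delta$, then $V_j^{-1}\preceq2(\delta I+V_j)^{-1}$. Fact A.2(a) with $\lambda=\delta$ gives
$$\|\hat\beta_{(j)}-\beta\|_{V_j}^2=\Big\|\sum_{s\le j}\eta_sy_s\Big\|^2_{V_j^{-1}}\le2d\ln(1+8T/\delta)+4\ln(1/\delta)=O(dr^2).$$

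(b) Take an $(a/4)$-net of the unit sphere with at most $(9/a)^d$ points. Fix a net point $w$ and an index $j\le J$. By the Azuma–Hoeffding inequality, at least $j/4$ of the first $j$ contexts satisfy $|w\cdot y_s|\ge a$, except with probability $e^{-j/8}$.

For $j\ge j_0$ and $C_1$ large, $(9/a)^de^{-j/8}\le\delta$, so this holds for all net points at once. Every unit vector $w$ then satisfies $|w\cdot y_s|\ge a/2$ for at least $j/4$ indices. Hence $w^\top V_jw\ge ja^2/16$. A union bound over $j$ and over the regressions completes the proof. ∎
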